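# How Irregular Can the Domain Be? Boundary Length and Root-$n$ Inference in the Spatial Proportional Hazards Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportional hazards models with a Laplacian penalty are designed for irregular planar domains, but their theory assumes a smooth boundary. We determine how far this assumption can be relaxed in terms of the size of the boundary. We study the undiscretized penalized partial likelihood estimator over a ball of bounded spatial effects with square-integrable Neumann Laplacian. Under standard sampling conditions, a smooth least favourable direction and a penalty weight $o(n^{-1/2})$, the estimated regression coefficients are asymptotically normal and efficient on every bounded open set whose boundary has finite length. If instead the length measured at resolution $r$ is at most $L(r)\to\infty$, the error is at most of order $L(n^{-1/2})/\sqrt n$. However slowly $L$ grows, we construct a Jordan domain on which this order is reached along a subsequence, for a sufficiently large ball and with no true spatial effect. We also prove matching worst-case minimax bounds for the spatial effect, and show that discarding observations near the boundary restores root-$n$ inference.

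## 1 Introduction

The proportional hazards (PH) model of Cox (1972) allows hazard ratios to be estimated without specifying the baseline hazard. This remains possible when some covariates act through an unknown smooth function. For partly linear PH models, root-$n$ inference on the linear coefficients was established by Huang (1999) with regression splines and by Du, Ma and Liang (2010) with roughness penalties.

When the unknown function is a spatial effect, the shape of its domain matters, since two nearby points may be separated by a bay or a lake. Ramsay (2002), Wood, Bravington and Hedley (2008) and Sangalli, Ramsay and Ramsay (2013) developed smoothers that respect such barriers. Tedesco and Finazzi (2024) brought this approach to survival data. They penalize the partial likelihood by the integrated squared Laplacian, impose a Neumann condition, and apply the method to two coastal regions.

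The available theory covers only regular geometries. Tedesco and Finazzi state uniform consistency and asymptotic normality for a $C^2$ boundary. In least squares regression, Arnone, Kneip, Nobile and Sangalli (2022) obtain rates on regular domains, and Wang, Wang, Lai and Gao (2020) prove asymptotic normality on triangulated polygons. Coastlines, however, are the standard example of curves whose measured length grows as the resolution is refined (Mandelbrot, 1967). On rough domains the Sobolev embedding can fail and the Neumann Laplacian can have essential spectrum (Hempel, Seco and Simon, 1991). The usual entropy and eigenvalue arguments are then unavailable. We know of no earlier result on root-$n$ inference for such estimators in this setting.

We show that the dividing line is finite length. Under the assumptions of Sections 2 and 3, the penalized estimator is efficient whenever the boundary has finite length. Cusps, slits, and infinitely many holes or islands are allowed. Conversely, no bound that lets the measured length diverge can guarantee even root-$n$ consistency, and we find the exact worst-case order of the error.

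A count explains the threshold. A strip of width $n^{-1/2}$ along a coast of length $L$ holds about $L\sqrt n$ observations. If they lie in nearly enclosed pockets, each can be fitted separately at almost no penalty. Each then adds a bias of order $1/n$, as in the problem of Neyman and Scott (1948); see Allison (2002) for simulations with fixed effects in Cox regression. The total bias is $L/\sqrt n$. For finite $L$ this is of the same order as the standard error, so the count does not settle the question. The main step of the positive result is to show that, on any fixed domain of finite boundary length, the Neumann condition makes this bias negligible.

Sections 2 and 3 describe the model and the estimator. Section 4 gives the upper bounds, Section 5 the lower bounds, and Section 6 concludes. All proofs are in the Appendix.

## 2 Model

Let $\Omega\subset\mathbb R^2$ be a nonempty bounded open set, not necessarily connected. Given covariates $X\in\mathbb R^b$ and a location $P\in\Omega$, the event time $T$ has hazard
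$$\lambda_0(t)e^{\eta},\qquad \eta=X^\top\beta_0+h_0(P).$$
With censoring time $C$, we observe $n$ independent copies of $Z=(Y,\delta,X,P)$, where $Y=\min(T,C)$ and $\delta=1\{T\le C\}$. Write $\Lambda_0(t)=\int_0^t\lambda_0$ and $R(t)=1\{Y\ge t\}e^\eta$. The letters $c$ and $K$ denote positive constants that do not depend on $n$.

The boundary need not have a normal vector, so the Neumann condition is understood weakly. A function $h\in H^1(\Omega)$ has Neumann Laplacian $\Delta h\in L^2(\Omega)$ if
$$\int_\Omega\nabla h\cdot\nabla v=-\int_\Omega v\,\Delta h\qquad\text{for all }v\in H^1(\Omega).\tag{1}$$
Such functions are locally in $H^2$, and hence continuous in $\Omega$. Let $\mathcal D$ be the space of bounded functions of this kind, with norm $\|h\|_\infty+\|\Delta h\|_2$. For fixed $M>0$, the parameter space is
$$\mathcal H=\Big\{h\in\mathcal D:\ \int_\Omega h=0,\ \ \|h\|_\infty\le M,\ \ \|\Delta h\|_2\le M\Big\}.$$
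On a $C^2$ domain, elliptic regularity shows that $\mathcal H$ and the $H^2$ ball of Tedesco and Finazzi contain each other after a change of radius.

**Assumption 1.** (i) $T$ and $C$ are independent given $(X,P)$. For some $\tau$, we have $C\le\tau$, $\Pr(C=\tau\mid X,P)\ge c$ and $0<\Lambda_0(\tau)<\infty$. (ii) $X$ is bounded and $\mathbb E\operatorname{Var}(X\mid P)$ is positive definite. (iii) $P$ has a density on $\Omega$ that is bounded above and away from zero. (iv) $h_0\in\mathcal H$, and $\beta_0$ is interior to a compact convex set $\mathcal B$.

Part (i) describes a study with a fixed closing date. Part (ii) separates the covariate effect from the spatial effect. Part (iii) makes all parts of the domain observable, and part (iv) says that the model is correctly specified.

The efficient information for $\beta_0$ (Sasieni, 1992; Huang, 1999) is
$$I=\mathbb E\int_0^\tau\{X-m^*(t)-g^*(P)\}^{\otimes2}R(t)\,d\Lambda_0(t),\tag{2}$$
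where the square-integrable functions $m^*$ and $g^*$ minimize the trace. The next assumption places the least favourable direction $g^*$ in $\mathcal D$, as is customary for limit theorems of this type.

**Assumption 2.** (i) $\|h_0\|_\infty<M$ and $\|\Delta h_0\|_2<M$. (ii) The functions
$$p\mapsto\frac{\mathbb E[\delta X_j\mid P=p]}{\mathbb E[\delta\mid P=p]}\quad(j\le b),\qquad p\mapsto\frac{\mathbb E[R(t)\mid P=p]}{\mathbb E[\delta\mid P=p]}\quad(0\le t\le\tau)$$
form a bounded subset of $\mathcal D$.

Part (ii) holds on any domain if $(X,C)$ is independent of $P$ and $\nabla h_0\in L^4(\Omega)$. Indeed, each function then has the form $F(h_0)$, with $F,F',F''$ uniformly bounded on $[-M,M]$. Testing (1) with $F'(h_0)v$ for bounded $v$, which are dense in $H^1(\Omega)$, gives $\Delta F(h_0)=F'(h_0)\Delta h_0+F''(h_0)|\nabla h_0|^2$.

## 3 Estimation via Penalized Likelihood

The estimator $\hat\theta=(\hat\beta,\hat h)$ is any measurable maximizer over $\mathcal B\times\mathcal H$ of
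$$Q_n(\beta,h)=\frac1n\sum_{i=1}^n\delta_i\Big\{X_i^\top\beta+h(P_i)-\log\frac1n\sum_{j:\,Y_j\ge Y_i}e^{X_j^\top\beta+h(P_j)}\Big\}-\frac{\lambda_n}2\|\Delta h\|_2^2 .$$
A maximizer exists because $\mathcal H$ is weakly compact for the graph norm of $\Delta$, and evaluation at a point of $\Omega$ is continuous for that norm. The weight $\lambda_n\ge0$ may depend on the data in any way. In particular, our results cover any selection from a grid of order $n^{-0.55}$, as used by Tedesco and Finazzi.

This is the variational problem that their finite elements approximate. We study it without discretization, to isolate the role of the domain. We do not rely on their limit theorem: as printed, it requires the sieve dimension to be both $o(\sqrt n)$ and of larger order than $\sqrt n$.

## 4 Asymptotic Analysis

By the *length* of $\partial\Omega$ we mean its one-dimensional Hausdorff measure.

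**Theorem 1 (Finite length).** *Suppose that $\partial\Omega$ has finite length, Assumption 1 holds and $\lambda_n=o_P(n^{-1/2})$. Then $\|\hat h-h_0\|_2=o_P(n^{-1/4})$. If Assumption 2 also holds, then*
$$\sqrt n\,(\hat\beta-\beta_0)\Rightarrow\mathcal N(0,I^{-1}).$$

For longer boundaries, let $\Omega_t=\{p\in\Omega:\operatorname{dist}(p,\partial\Omega)\le t\}$ and write $|\cdot|$ for area. Define the *length at resolution $r$*, and an associated rate, by
$$L_\Omega(r)=\sup_{t\ge r}\frac{|\Omega_t|}{t},\qquad a_n=\frac{L_\Omega(n^{-1/2})}{\sqrt n}.$$
Clearly $a_n\ge cn^{-1/2}$. Also $a_n\to0$ for every $\Omega$, because $|\Omega_t|\to0$ as $t\to0$.

**Theorem 2 (Arbitrary domains).** *Suppose that Assumption 1 holds and $\lambda_n=O_P(a_n)$. Then $\|\hat h-h_0\|_2^2=O_P(a_n)$. If Assumption 2 also holds, then $|\hat\beta-\beta_0|=O_P(a_n)$.*

Both theorems are proved in Appendix A. The bounds for $\hat h$ are uniform over $h_0\in\mathcal H$ when the condition on $\lambda_n$ is. For a boundary of fractal dimension $D\in(1,2)$, in the sense that $L_\Omega(r)\asymp r^{1-D}$, the rate for $\hat\beta$ is $n^{-(1-D/2)}$.

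## 5 Lower Bounds

### 5.1 A family of domains

We use a version of the rooms-and-passages construction of Courant and Hilbert (1937). Take lengths $r_k\downarrow0$ and positive even integers $N_k$ with $\sum_kN_kr_k\le1/4$. Set $x_1=1/4$ and $x_{k+1}=x_k+2N_kr_k$. The *mainland* is $(0,1)\times(-1,0)$. The *rooms of generation $k$* are the squares
$$\big(x_k+(2i-2)r_k,\ x_k+(2i-1)r_k\big)\times\big((2j-1)r_k,\ 2jr_k\big),\qquad1\le i,j\le N_k .$$
Their total area is $\alpha_k=N_k^2r_k^2$. Join each room to the room below it, or to the mainland, by a centred vertical passage of length $r_k$ and width $r_k^6$.

The heights of the columns tend to zero. The resulting set $\Omega$ is therefore a Jordan domain, and its boundary is polygonal away from one point. The length of the boundary is at most $4+6\sum_k\alpha_k/r_k$.

Now index the rooms of generation $k$ by a single letter $j$. Let $\chi_j$ equal one on room $j$. On each adjoining passage let it equal $1-10y^3+15y^4-6y^5$, where $yr_k$ is the vertical distance to the room, and let it vanish elsewhere. Then $\chi_j\ge0$ and $\sum_j\chi_j\le1$. Integration by parts in the vertical direction shows that $\chi_j\in\mathcal D$. Each passage has area $r_k^7$, so
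$$\Big\|\Delta\sum_jz_j\chi_j\Big\|_2^2\le KN_k^2r_k^3\max_jz_j^2=K\alpha_kr_k\max_jz_j^2 .\tag{3}$$

We call the design *independent* if $P$ is uniform on $\Omega$ and $X,C,P$ are mutually independent.

### 5.2 The regression coefficients

**Theorem 3 (Failure beyond finite length).** *Let $L:(0,1]\to[1,\infty)$ satisfy $L(r)\uparrow\infty$ and $rL(r)\downarrow0$ as $r\downarrow0$. There is a Jordan domain, polygonal away from one point and with $L_\Omega\le KL$, that has the following property.*

*Suppose that Assumption 1 holds with an independent design, $h_0=0$ and $\beta_0\ne0$. For every sufficiently large $M$ there are $c>0$ and sample sizes $n_k\to\infty$ such that, for every choice of $\lambda_n\in[0,1]$,*
$$\Pr\big\{\sqrt n\,|\hat\beta-\beta_0|\ge cL(n^{-1/2})\big\}\to1\qquad\text{along }n=n_k .$$

The proof is in Appendix B. The function $L$ may grow as slowly as we like, so finite length in Theorem 1 cannot be replaced by any divergent bound on $L_\Omega$. The rate in Theorem 2 cannot be improved either. The failure involves no confounding and no roughness of $h_0$, and tuning $\lambda_n$ within $[0,1]$ cannot prevent it. For a scalar covariate, the proof shows that the effect is exaggerated.

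The same proof applies if the bound $\|h\|_{H^2}\le M$ is added to $\mathcal H$. If the passages are deleted, so that the rooms become islands, it applies to all $\lambda_n\ge0$.

### 5.3 The spatial effect

For the spatial effect, the limitation applies to every estimator. Below, the infimum is over all estimators $\tilde h$, which may use the true $\beta_0$ and $\lambda_0$.

**Theorem 4 (Minimax bounds).** *Suppose that Assumption 1 holds with an independent design. The bound*
$$\limsup_{n\to\infty}\ \inf_{\tilde h}\sup_{h_0\in\mathcal H}\Pr\big\{\|\tilde h-h_0\|_2^2\ge c\gamma_nn^{-1/2}\big\}\ge\frac18$$
*holds for some $c>0$ in each of two cases:*

*(i) for $\gamma_n=L(n^{-1/2})$, on the domain of Theorem 3;*

*(ii) for any given positive sequence $\gamma_n\to0$, on some Jordan domain with boundary of finite length.*

*On both domains, $\inf_{\tilde h}\sup_{h_0\in\mathcal H}\Pr\{\|\tilde h-h_0\|_\infty\ge M/2\}\ge1/2$ for every $n$.*

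The proof is in Appendix C. Thus $o_P(n^{-1/4})$ is the best rate that finite length guarantees. Moreover, uniform recovery of the spatial effect can be impossible on a domain where $\hat\beta$ is efficient.

### 5.4 Discarding observations near the boundary

The loss in Theorem 3, by contrast, can be avoided by changing the estimator. Let $S\subset\Omega$ be a finite union of closed squares, and let $\hat\beta^S$ be computed from the observations with $P_i\in S$ alone.

**Theorem 5 (Trimming).** *Let $\Omega$ be any bounded open set. Suppose that Assumptions 1 and 2 hold and $\lambda_n=o_P(n^{-1/2})$. For fixed $S$ with $|\Omega\setminus S|$ small enough, $\sqrt n(\hat\beta^S-\beta_0)\Rightarrow\mathcal N(0,I_S^{-1})$, where $I_S\to I$ as $|\Omega\setminus S|\to0$.*

The proof is in Appendix D.

## 6 Conclusions

Under our assumptions, efficient inference by Laplacian-penalized partial likelihood needs no smoothness of the boundary, only finite length. Beyond that point, the worst-case error exceeds the parametric rate by a factor of the order of the length at resolution $n^{-1/2}$.

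Two questions remain. Theorem 3 is a worst-case statement, so it does not identify which individual boundaries of infinite length are harmful. It would also be useful to know how a mesh on a rough domain should be chosen so that the finite element estimator inherits Theorem 1.

# Appendix

Appendices A–D prove the theorems from five lemmas, which are proved in Appendix E. We first fix notation and recall some standard facts.

Let $\mathbb E_n$ denote the sample mean, and let $\sigma_1,\dots,\sigma_n$ be independent random signs. For a Borel set $S\subset\Omega$, define
$$\mathcal G(\varepsilon)=\{g\in\mathcal D:\|g\|_\infty\le1,\ \|\Delta g\|_2\le1,\ \mathbb Eg(P)^2\le\varepsilon^2\},$$
$$\phi_n(\varepsilon;S)=\mathbb E\sup_{g\in\mathcal G(\varepsilon)}\big|\mathbb E_n[\sigma g(P)1_S(P)]\big|,\qquad\phi_n(\varepsilon)=\phi_n(\varepsilon;\Omega).$$
Let $\mathcal F$ be a uniformly bounded class of functions. Suppose that $\Psi(z,0)=0$ and that $\Psi(z,\cdot)$ is Lipschitz on bounded sets, uniformly in $z$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give
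$$\mathbb E\sup_{f\in\mathcal F}\big|(\mathbb E_n-\mathbb E)\Psi(Z,f(Z))\big|\le K\,\mathbb E\sup_{f\in\mathcal F}|\mathbb E_n[\sigma f]|.\tag{4}$$

Let $\pi_tv=\mathbb E_n[R(t)v]/\mathbb E_nR(t)$ be the weighted mean of $v$ over the risk set, and put
$$\ell_n(f)=\frac1n\sum_i\delta_i\{f(Z_i)-\log\pi_{Y_i}e^f\}.$$
This function is concave and is unchanged when a constant is added to $f$. For $\theta=(\beta,h)$, let $f_\theta$ be $X^\top(\beta-\beta_0)+(h-h_0)(P)$ minus its mean. Then $\ell_n(f_\theta)$ is the unpenalized part of $Q_n(\theta)-Q_n(\theta_0)$. We write $\|f\|^2=\mathbb Ef^2$ and $\hat f=f_{\hat\theta}$.

Let $U_n(w)=\ell_n'(0)[w]$ be the score in direction $w$. With $v=e^f-1$, differentiation gives
$$\ell_n'(f)[w]=U_n(w)-\frac1n\sum_i\delta_i\frac{\pi_{Y_i}[(w-\pi_{Y_i}w)v]}{1+\pi_{Y_i}v}.\tag{5}$$

For a fixed bounded function $w(X,P)$, define
$$\bar w(t)=\frac{\mathbb E[R(t)w]}{\mathbb ER(t)},\qquad\rho=\int_0^\tau R\,d\Lambda_0,\qquad V_w=\int_0^\tau(w-\bar w)R\,d\Lambda_0 .$$
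We use the following facts about the Cox model at the true parameter (Andersen and Gill, 1982):

- $\mathbb E[\delta-\rho\mid X,P]=0$.
- $\sqrt n\,U_n(w)\Rightarrow\mathcal N\big(0,\mathbb E\int(w-\bar w)^{\otimes2}R\,d\Lambda_0\big)$.
- Uniformly on $[0,\tau]$, $\pi_tw-\bar w(t)$ and $\tilde\Lambda(t)-\Lambda_0(t)$ are $O_P(n^{-1/2})$, where $\tilde\Lambda(t)=\sum_{i:Y_i\le t}\delta_i/\sum_jR_j(Y_i)$.

The function $\bar w$ has bounded variation. Exchanging the order of summation and integrating by parts therefore gives, for every function $v$,
$$\begin{aligned}\frac1n\sum_i\delta_i\,\pi_{Y_i}v&=\mathbb E_n[\rho v]+O_P(n^{-1/2})\,\mathbb E_n|v|,\\ \frac1n\sum_i\delta_i\,\pi_{Y_i}[(w-\pi_{Y_i}w)v]&=\mathbb E_n[V_wv]+O_P(n^{-1/2})\,\mathbb E_n|v|.\end{aligned}\tag{6}$$
The $O_P$ bounds do not depend on $v$.

## A Proofs of Theorems 1 and 2

For Theorem 1, choose a deterministic sequence $\bar\lambda_n=o(n^{-1/2})$ with $\lambda_n=O_P(\bar\lambda_n)$. Put
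$$\varepsilon_n^2=\max\{\phi_n(n^{-1/4}),\ \bar\lambda_n,\ n^{-1}\}.$$
By Lemma 5, $\varepsilon_n=o(n^{-1/4})$. Hence $\phi_n(\varepsilon_n)\le\phi_n(n^{-1/4})\le\varepsilon_n^2$ for large $n$.

For Theorem 2, put $\varepsilon_n^2=a_n$. Lemma 3 and $a_n\ge cn^{-1/2}$ give $\phi_n(\varepsilon_n)=O(\varepsilon_n^2)$.

Lemma 2 applies in both cases. Since $h-h_0$ has integral zero, Assumption 1(iii) and (12) give $\|h-h_0\|_2\le K\|f_\theta\|$. Thus $\|\hat h-h_0\|_2=O_P(\varepsilon_n)$, with constants that do not depend on $h_0\in\mathcal H$. Under Assumption 2,
$$\hat\beta-\beta_0=I^{-1}U_n(w)+O_P(\varepsilon_n^2),\qquad w=X-g^*(P).$$
By (11), $\bar w=m^*$, so $\sqrt n\,U_n(w)\Rightarrow\mathcal N(0,I)$. Both theorems follow. ∎

## B Proof of Theorem 3

**Step 1: the domain.** Use the construction of Section 5.1 with $N_k=2\lceil(L(r_k)/r_k)^{1/2}\rceil$, so that $\alpha_k\asymp r_kL(r_k)$. Let $r_k$ decrease so quickly that $\sum N_kr_k\le1/4$ and
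$$\frac{L(r_k)}{L(r_{k+1})}\le2^{-k},\qquad\frac{r_{k+1}L(r_{k+1})}{r_kL(r_k)}\le2^{-k}.$$
Up to a null set, $\Omega$ is a union of open rectangles. A point of one of them is at least as close to its sides as to $\partial\Omega$. Summing over the rectangles gives, for $t\le1$,
$$\frac{|\Omega_t|}t\le K+K\sum_{r_j\ge t}L(r_j)+\frac Kt\sum_{r_j<t}r_jL(r_j)\le KL(t).$$
Hence $L_\Omega\le KL$.

Fix $\kappa\in(0,1)$, to be chosen in Step 4, and let $n=n_k=\lfloor\kappa r_k^{-2}\rfloor$. Let $B$ be the union of the rooms of generation $k$. Put $S=\Omega\setminus B$ and $\alpha=\Pr(P\in B)$. The monotonicity of $L(r)$ and $rL(r)$ gives
$$\alpha\asymp n^{-1/2}L(n^{-1/2}),\qquad a_n=O(\alpha),\qquad\sqrt n\,\alpha\to\infty .$$
In the notation of Lemma 3,
$$a_n(S)\le Kn^{-1/2}\Big(1+\sum_{j<k}L(r_j)\Big)+\alpha_kr_k^5+K\sum_{j>k}\alpha_j=o(\alpha).$$
That lemma therefore gives
$$\phi_n(\sqrt\alpha)=O(\alpha),\qquad\phi_n(\sqrt\alpha;S)=o(\alpha).\tag{7}$$

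Since $h_0=0$, the location $P$ is independent of $(Y,\delta,X)$. Thus Assumption 2 holds and $g^*$ is constant. Whatever $\lambda_n$ is, Lemma 2 yields
$$\|\hat h\|_2=O_P(\sqrt\alpha),\qquad|\hat\beta-\beta_0|=O_P(\alpha).$$

**Step 2: expansions.** Fix a large $A$. All statements in this step are uniform over $h\in\mathcal H$ with $\mathbb Eh(P)^2\le A^2\alpha$. Put $v=e^{h(P)}-1$, and let $w$ be $1$ or a coordinate of $X$.

Since $\mathbb Eh(P)=0$, we have $\mathbb Ev=O(\alpha)$. Independence, (4) and (7) then give $\mathbb E_nv^2=O_P(\alpha)$, and $\mathbb E_n[R(t)wv]=O_P(\alpha)$ for each fixed $t$.

Given $\gamma>0$, partition $[0,\tau]$ into finitely many points and open intervals, each interval having $Y$-probability at most $\gamma$. By the Cauchy–Schwarz inequality, moving $t$ to the right endpoint of its interval changes $\mathbb E_n[R(t)wv]$ by at most $K\{(\gamma+o_P(1))\,\mathbb E_nv^2\}^{1/2}$. As $\gamma$ is arbitrary,
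$$\sup_t\{|\pi_tv|+|\pi_t(Xv)|\}=o_P(\sqrt\alpha).$$

We may therefore replace $\log(1+\pi_tv)$ by $\pi_tv$ in $\ell_n(h)$, and drop the denominator in (5), at a cost of $o_P(\alpha)$. Next apply (6). By (4) and (7), sample means over $S$ can be replaced by expectations at the same cost. Write
$$q(Z,x)=\delta x-\rho(e^x-1),\qquad V=V_X .$$
Using $\mathbb EV=0$ and $U_n(X)=o_P(\alpha)$, we obtain
$$\ell_n(h)=\mathbb E_n[1_B\,q(Z,h)]-\mathbb E\delta\cdot\mathbb E[1_S(e^h-1-h)]+o_P(\alpha),\tag{8}$$
$$\ell_n'(h)[X]=-\mathbb E_n[1_BV(e^h-1)]+o_P(\alpha).\tag{9}$$
Since $A$ is arbitrary, these expansions hold at $\hat h$.

**Step 3: the fit in the rooms.** Let $z=z(Z)$ maximize $q(Z,\cdot)$ on $[-M,M]$. Thus $e^z$ is $\delta/\rho$ truncated to $[e^{-M},e^M]$, with $0/0=0$.

Put $z_j=z(Z_i)$ if observation $i$ is alone in room $j$, and $z_j=0$ otherwise. Let $\bar z=O(\alpha)$ be the average of $\sum_jz_j\chi_j$ over $\Omega$, and define
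$$h^\circ=\frac{M}{M+|\bar z|}\Big(\sum_jz_j\chi_j-\bar z\Big).$$
By (3), $\|\Delta h^\circ\|_2^2=o(\alpha)$, so $h^\circ\in\mathcal H$ for large $k$. Also $\|h^\circ\|_2^2=O(\alpha)$, so (8) applies. We have $h^\circ=z_j+O(\alpha)$ on room $j$. On $S$ we have $h^\circ=O(\alpha)$, except on passages of total area $o(\alpha)$. The middle term of (8) is therefore $o(\alpha)$ at $h^\circ$, while it is nonpositive at $\hat h$.

With probability tending to one, $\hat\beta$ is interior to $\mathcal B$, so the gradient of $Q_n$ in $\beta$ vanishes at $\hat\theta$. The Hessian in $\beta$ is bounded. Hence
$$\ell_n(\hat f)-\ell_n(\hat h)=O_P(\alpha^2),\qquad|\ell_n'(\hat h)[X]|\le K|\hat\beta-\beta_0|.\tag{10}$$
Since $\lambda_n\le1$, the inequality $Q_n(\hat\theta)\ge Q_n(\beta_0,h^\circ)$ now gives
$$\mathbb E_n[1_B\,q(Z,\hat h)]\ge\mathbb E_n[1_B\,q(Z,h^\circ)]-o_P(\alpha).$$

The number of pairs of observations sharing a room of generation $k$ has mean at most $\kappa n\alpha/2$ and variance $O(n\alpha)$. With probability tending to one, at most $2\kappa n\alpha$ observations in $B$ therefore share a room. Writing $K_M$ for constants that do not depend on $\kappa$, we conclude that
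$$\mathbb E_n\big[1_B\{q(Z,z)-q(Z,\hat h)\}\big]\le K_M\kappa\alpha+o_P(\alpha).$$

Concavity gives $q(Z,z)-q(Z,x)\ge\frac12e^{-M}\rho(x-z)^2$ for $|x|\le M$. Also $|V|\le K\rho$. By the Cauchy–Schwarz inequality,
$$\mathbb E_n\big[1_B|V|\,|e^{\hat h}-e^z|\big]\le K_M\sqrt\kappa\,\alpha+o_P(\alpha).$$
The pair $(V,z)$ is independent of $P$, and $n\alpha\to\infty$. Thus (9) and Chebyshev's inequality give
$$\big|\ell_n'(\hat h)[X]-\alpha\zeta_M\big|\le K_M\sqrt\kappa\,\alpha+o_P(\alpha),\qquad\zeta_M=-\mathbb E[Ve^z].$$

**Step 4: the bias is not zero.** We have $|V|e^z\le K(1+\rho)$. By dominated convergence, $\zeta_M\to\zeta=-\mathbb E[\delta V/\rho]$ as $M\to\infty$. Since $\mathbb E[\delta\{X-\bar X(Y)\}]=\mathbb EV=0$,
$$\zeta=\mathbb E\Big[\frac{\delta}{\Lambda_0(Y)}\int_0^Y\{\bar X(t)-\bar X(Y)\}\,d\Lambda_0(t)\Big].$$
Censoring is independent of $X$, so
$$\beta_0^\top\bar X(t)=\frac{\mathbb E[\eta\exp\{\eta-\Lambda_0(t)e^\eta\}]}{\mathbb E[\exp\{\eta-\Lambda_0(t)e^\eta\}]}.$$
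The derivative of this ratio with respect to $\Lambda_0(t)$ is minus the covariance of $\eta$ and $e^\eta$ under the tilted law. It is strictly negative because $\eta=X^\top\beta_0$ is not degenerate. Hence $\beta_0^\top\zeta>0$, and $\beta_0^\top\zeta_M>0$ for all large $M$.

Fix such an $M$, and choose $\kappa$ so that $K_M\sqrt\kappa<\beta_0^\top\zeta_M/(2|\beta_0|)$. Then $\beta_0^\top\ell_n'(\hat h)[X]\ge c\alpha$ with probability tending to one. By (10), $|\hat\beta-\beta_0|\ge c\alpha$, which is the assertion. When $b=1$, concavity in $\beta$ shows that $\hat\beta-\beta_0$ has the sign of $\beta_0$. ∎

## C Proof of Theorem 4

Take any domain from Section 5.1 and $n=\lfloor r_k^{-2}/6\rfloor$. Group the rooms of generation $k$ into pairs $(j,j')$ lying in the same row. Draw independent uniform signs $\omega_j$, and let
$$h_0=\frac M2\sum_{(j,j')}\omega_j(\chi_j-\chi_{j'}).$$
This function has integral zero, and by (3) it lies in $\mathcal H$ for large $k$.

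The support of $\chi_j-\chi_{j'}$ has area at most $3r_k^2$. It therefore contains no observation with probability at least $1/2$. On that event, $\omega_j$ is still uniform given the data.

Estimate $\omega_j$ by the sign of the difference between the integrals of $\tilde h$ over the two rooms. Each such estimate is wrong with probability at least $1/4$. Hence, with probability at least $1/8$, at least one eighth of them are wrong. Each error contributes at least $M^2r_k^2/2$ to $\|\tilde h-h_0\|_2^2$. Thus
$$\sup_{h_0\in\mathcal H}\Pr\{\|\tilde h-h_0\|_2^2\ge M^2\alpha_k/32\}\ge1/8 .$$
This proves (i).

For (ii), we may assume $\gamma_n\ge n^{-1/2}$. Put $r_k=(6n_k)^{-1/2}$ and $N_k=2\lceil(\gamma_{n_k}/r_k)^{1/2}\rceil$. Choose $n_k$ so sparse that $\sum\gamma_{n_k}<\infty$ and $\sum N_kr_k\le1/4$. Then $\alpha_k\asymp\gamma_{n_k}n_k^{-1/2}$, and the boundary has finite length because $\sum\alpha_k/r_k<\infty$.

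Finally, fix $n$. The two functions $\pm\frac M2(\chi_j-\chi_{j'})$ are at uniform distance $M$. The total variation distance between the corresponding laws of the sample is at most $3nr_k^2$, which tends to zero as $k\to\infty$. This gives the last assertion. ∎

## D Proof of Theorem 5

Given their number, the retained observations are independent, with the law of $Z$ conditional on $P\in S$. This law satisfies parts (i), (ii) and (iv) of Assumption 1 when $|\Omega\setminus S|$ is small.

Define $\mathcal G(\varepsilon)$ and $\phi_n$ under this law, and let $Q$ be one of the squares forming $S$. For $g\in\mathcal G(\varepsilon)$ we have $\|g\|_{L^2(Q)}\le K\varepsilon$, and interior regularity gives $\|g\|_{H^2(Q)}\le K$. For small $\varepsilon$ and $p\in Q$, the Sobolev inequality on a subsquare of side $\sqrt\varepsilon$ gives
$$g(p)^2\le K\varepsilon^{-1}\big(\|g\|_{L^2(Q)}^2+\varepsilon^2\|g\|_{H^2(Q)}^2\big).$$
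The Hilbert space argument of Lemma 3, applied to each square, yields $\phi_n(\varepsilon)\le K(\varepsilon/n)^{1/2}$.

Lemma 2 therefore applies with $\varepsilon_n^2=\max(n^{-2/3},\bar\lambda_n)$, where $\bar\lambda_n$ is as in Appendix A. The retained fraction tends to $\Pr(P\in S)$, and the information under the conditional law is $I_S/\Pr(P\in S)$, with $I_S$ as in Lemma 1. This gives the limit law, and Lemma 1 gives $I_S\to I$. ∎

## E Lemmas

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold. The minimizers in (2) exist, the coordinates of $g^*$ lie in $\mathcal D$, and $I$ is positive definite. The same is true if $1_S(P)$ is inserted in (2) and $|\Omega\setminus S|$ is small. The resulting matrix $I_S$ tends to $I$ as $|\Omega\setminus S|\to0$.*

*Proof.* We have $c\le\mathbb E[R(t)\mid X,P]\le K$. The norm in (2) is therefore equivalent to the $L^2$ norm for the product of $d\Lambda_0$ and the law of $(X,P)$. Consequently the functions $m(t)+g(p)$ form a closed subspace, and $I\ge c\,\mathbb E\operatorname{Var}(X\mid P)$. The normal equations are
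$$m^*(t)=\frac{\mathbb E[R(t)\{X-g^*(P)\}]}{\mathbb ER(t)},\qquad g^*(P)=\frac{\mathbb E[\delta X\mid P]-\int m^*(t)\,\mathbb E[R(t)\mid P]\,d\Lambda_0(t)}{\mathbb E[\delta\mid P]}.\tag{11}$$
The first shows that $m^*$ is bounded. Balls of $\mathcal D$ are convex and closed in $L^2$, so the second places $g^*$ in $\mathcal D$.

The same argument works on $S$, where the second formula extends the minimizer to all of $\Omega$. Normalize the minimizers by $\int m\,d\Lambda_0=0$. They are then bounded in $L^2$ uniformly in $S$, and hence uniformly bounded by the normal equations. Using them as competitors in (2) gives $0\le I-I_S\le K\Pr(P\notin S)\,\mathrm{Id}$. ∎

**Lemma 2.** *Suppose that parts (i), (ii) and (iv) of Assumption 1 hold. Let $n^{-1/2}\le\varepsilon_n\to0$, $\phi_n(\varepsilon_n)=O(\varepsilon_n^2)$ and $\lambda_n\|\Delta h_0\|_2^2=O_P(\varepsilon_n^2)$.*

*(a) Then $\|\hat f\|=O_P(\varepsilon_n)$.*

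*(b) Suppose also that Assumption 2(i) holds, the coordinates of $g^*$ lie in $\mathcal D$, and either $\lambda_n=O_P(\varepsilon_n^2)$ or $g^*$ is constant. Then, with $w=X-g^*(P)$,*
$$\hat\beta-\beta_0=I^{-1}U_n(w)+O_P(\varepsilon_n^2).$$

*Proof.* (a) Conditioning on $P$ gives $\|f_\theta\|\ge c|\beta-\beta_0|$. By the triangle inequality,
$$|\beta-\beta_0|+\operatorname{Var}\{(h-h_0)(P)\}^{1/2}\le K\|f_\theta\|.\tag{12}$$
For $A\ge1$, let $\mathcal F_A=\{f_\theta:\|f_\theta\|\le A\varepsilon_n\}$. The centred spatial part of each member lies in $KA\,\mathcal G(\varepsilon_n)$. For this class, the right side of (4) is therefore at most
$$KA\{\phi_n(\varepsilon_n)+\varepsilon_nn^{-1/2}\}\le KA\varepsilon_n^2 .$$
By (4) and (6), $U_n(f)=O_P(A\varepsilon_n^2)$, uniformly over $f\in\mathcal F_A$ and with constants that do not depend on $A$.

For bounded $f$ we have $\log\pi_te^f-\pi_tf\ge c\,\pi_t(f-\pi_tf)^2$. Every observation with $Y=\tau$ has weight at least $c/n$ in every $\pi_t$. Writing $\iota=1\{Y=\tau\}$, we obtain
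$$\ell_n(f)\le U_n(f)-c\,(\mathbb E_n\delta)\Big\{\mathbb E_n[\iota f^2]-\frac{(\mathbb E_n[\iota f])^2}{\mathbb E_n\iota}\Big\}.$$
By (4), the term in braces is within $O_P(A\varepsilon_n^2)$ of $\min_x\mathbb E[\iota(f-x)^2]$. This minimum is at least $c\|f\|^2$, because $\mathbb E[\iota\mid X,P]\ge c$ and $f$ is centred. Hence
$$\ell_n(f)\le-c\|f\|^2+O_P(A\varepsilon_n^2)\qquad\text{on }\mathcal F_A .$$

Suppose that $\|\hat f\|>A\varepsilon_n$. By concavity, some $\theta$ between $\theta_0$ and $\hat\theta$ has $\|f_\theta\|=A\varepsilon_n$ and $Q_n(\theta)\ge Q_n(\theta_0)$. Then
$$cA^2\varepsilon_n^2\le O_P(A\varepsilon_n^2)+\lambda_n\|\Delta h_0\|_2^2 .$$
The limiting probability of this event is arbitrarily small for large $A$.

(b) The fraction in (5) equals $\pi_{Y_i}[(w-\pi_{Y_i}w)f]+O(\pi_{Y_i}f^2)$. The normal equations give $\mathbb E[V_wf_\theta]=I(\beta-\beta_0)$. Part (a), (4) and (6) therefore yield
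$$\ell_n'(\hat f)[w]=U_n(w)-I(\hat\beta-\beta_0)+O_P(\varepsilon_n^2).$$
It remains to show that the left side is $O_P(\varepsilon_n^2)$. If $g^*$ is constant, it vanishes whenever $\hat\beta$ is interior to $\mathcal B$.

Otherwise the constraints on $\hat h$ may be active. As in Shen (1997), we move towards a perturbation of the true parameter. Normalize $\int_\Omega g^*=0$, and let $e_j$ be the $j$th unit vector. For a small fixed $t>0$, both points $\theta_0\pm t(e_j,-g_j^*)$ lie in $\mathcal B\times\mathcal H$. The derivative of $Q_n$ at $\hat\theta$ towards either point is nonpositive. Together with concavity, this gives
$$\pm t\,\ell_n'(\hat f)[w_j]\le\ell_n'(\hat f)[\hat f]+2M^2\lambda_n\le U_n(\hat f)+2M^2\lambda_n=O_P(\varepsilon_n^2).\qquad∎$$

**Lemma 3.** *Suppose that Assumption 1(iii) holds, and put $a_n(S)=n^{-1/2}\sup_{t\ge n^{-1/2}}|\Omega_t\cap S|/t$. Then*
$$\phi_n(\varepsilon;S)\le K\big\{a_n(S)+\varepsilon\,a_n(S)^{1/2}+(\varepsilon/n)^{1/2}\big\},$$
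*where $K$ does not depend on $S$ or $\varepsilon$.*

*Proof.* Let $D(p,s)$ be the disc with centre $p$ and radius $s$. Define
$$G(x)=\frac1{2\pi}\log\frac s{|x-p|}-\frac{s^2-|x-p|^2}{4\pi s^2}\quad\text{on }D(p,s),\qquad G=0\text{ elsewhere}.\tag{13}$$
This function is $C^1$ away from $p$, with $|\nabla G(x)|\le|x-p|^{-1}$ and $\|G\|_2\le Ks$. The distribution $-\Delta G$ is the unit mass at $p$ minus the uniform distribution on the disc.

Let $d(p)=\operatorname{dist}(p,\partial\Omega)$ and $s=\frac12\min\{d(p),\sqrt\varepsilon\}$. Give the domain of $\Delta$ the Hilbert norm $\|g\|_*^2=\|g\|_2^2+\varepsilon^2\|\Delta g\|_2^2$. The value $g(p)$ is the average of $g$ over $D(p,s)$ minus $\int G\Delta g$. Hence
$$|g(p)|\le K(s^{-1}\|g\|_2+s\|\Delta g\|_2)\le Ks^{-1}\|g\|_* .$$
Evaluation at $p$ is thus represented by an element $k_p$ with $\|k_p\|_*^2\le K\{d(p)^{-2}+\varepsilon^{-1}\}$.

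Put $r=n^{-1/2}$. Observations in $S\cap\Omega_r$ contribute at most $Ka_n(S)$ to $\phi_n(\varepsilon;S)$, because $|g|\le1$. Since $\|g\|_*\le K\varepsilon$ on $\mathcal G(\varepsilon)$, the others contribute at most
$$K\varepsilon\,\mathbb E\big\|\mathbb E_n[\sigma k_P1_{S\setminus\Omega_r}(P)]\big\|_*\le\frac{K\varepsilon}{\sqrt n}\Big(\frac1\varepsilon+\int_{S\setminus\Omega_r}d^{-2}\Big)^{1/2}.$$
Finally, $\int_{S\setminus\Omega_r}d^{-2}\le\int_r^\infty2t^{-3}|\Omega_t\cap S|\,dt\le2na_n(S)$. ∎

Even on a disc, Lemma 3 gives only $\phi_n(n^{-1/4})=O(n^{-1/2})$. The last two lemmas improve this to $o(n^{-1/2})$. In both, $\mu$ denotes length measure on $\partial\Omega$. Part (c) of Lemma 4 is an elementary form of the Poincaré inequality of De Giorgi, Carriero and Leaci (1989).

**Lemma 4.** *Suppose that $\mu$ is finite. Let $g\in\mathcal D$ with $|g|\le1$, and let $u$ and $\nabla u$ denote $g$ and $\nabla g$ extended by zero to $\mathbb R^2$.*

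*(a) The distributional gradient of $u$ is $Du=\nabla u\,dx+\nu$, where $\nu$ is a vector measure with $|\nu|\le4\mu$.*

*(b) $|\nu|(\mathbb R^2)\to0$ as $\|g\|_{H^1(\Omega)}\to0$, uniformly over such $g$.*

*(c) For every square $Q$ of side $s$ parallel to the axes,*
$$\min_{x\in\mathbb R}\int_Q|u-x|\le Ks\int_Q|\nabla u|+K\mu(Q)^2 .$$

*Proof.* For nonnegative Borel functions $\psi$ we have (Federer, 1969, 2.10.11)
$$\int\sum_{x:\,(x,y)\in\partial\Omega}\psi(x,y)\,dy\le\int\psi\,d\mu,\tag{14}$$
and likewise with the coordinates exchanged.

(a) By (14), almost every horizontal line meets $\partial\Omega$ in finitely many points. On almost every such line, $u$ is an $H^1$ function between these points and jumps by at most $2$ at each of them. Integrate by parts along each line against a test function, and then integrate over $y$. By (14), the jumps define a measure $\nu_1$ with $|\nu_1|\le2\mu$. Vertical lines give $\nu_2$ in the same way.

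(b) Take any sequence with $H^1$ norms tending to zero. Along a subsequence, the $H^1$ norms on almost every horizontal line also tend to zero. Such a line meets $\Omega$ in finitely many fixed intervals, so the sum of the absolute jumps on it tends to zero. This sum is at most twice the number of boundary points on the line, which is integrable by (14). Dominated convergence gives $|\nu_1|(\mathbb R^2)\to0$ along the subsequence. The same holds for $\nu_2$, and the sequence was arbitrary.

(c) The claim is trivial if $\mu(Q)>s/2$. Otherwise, let $F_1$ be the union of the horizontal segments crossing $Q$ that miss $\partial\Omega$, and define $F_2$ likewise with vertical segments. Each projection of $Q\cap\partial\Omega$ has measure at most $\mu(Q)$. Hence
$$|F_1|,|F_2|\ge s^2/2,\qquad|Q\setminus(F_1\cup F_2)|\le\mu(Q)^2 .$$
Join $p\in F_1$ to $p'\in F_2$ along the horizontal segment through $p$ and the vertical segment through $p'$. This path misses $\partial\Omega$, so
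$$\int_{F_1}\int_{F_2}|u(p)-u(p')|\,dp'\,dp\le2s^3\int_Q|\nabla u|.$$
Let $u_1,u_2$ be the averages of $u$ over $F_1,F_2$. It follows that $\int_{F_1}|u-u_2|$, $\int_{F_2}|u-u_1|$ and $s^2|u_1-u_2|$ are each at most $Ks\int_Q|\nabla u|$. Take $x=u_2$. The rest of $Q$ contributes at most $2\mu(Q)^2$. ∎

**Lemma 5.** *If $\partial\Omega$ has finite length and Assumption 1(iii) holds, then $\phi_n(n^{-1/4})=o(n^{-1/2})$.*

*Proof.* Put $r=n^{-1/2}$ and $\mathbb G_nv=n^{-1/2}\sum_i\sigma_iv(P_i)$. All suprema below are over $g\in\mathcal G(n^{-1/4})$, with $u$ and $\nu$ as in Lemma 4. We must show that $\mathbb E\sup|\mathbb G_nu|\to0$.

Taking $v=g$ in (1) gives $\|\nabla g\|_2^2\le\|g\|_2\|\Delta g\|_2$. Together with Lemma 4(b), this shows that
$$\|u\|_2\le K\sqrt r,\qquad\|\nabla u\|_2\le Kn^{-1/8},\qquad\sup|\nu|(\mathbb R^2)\to0 .\tag{15}$$
We also use the Poincaré inequality for functions of bounded variation: if $F$ is a square or disc of width $s$, then $\min_x\int_F|u-x|\le Ks|Du|(F)$ (Ambrosio, Fusco and Pallara, 2000, Theorem 3.44).

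Enclose $\Omega$ in a fixed square and subdivide it dyadically into half-open squares, down to a side $s_0\asymp n^{-2}$. Let $\bar u$ be the function obtained by averaging $u$ over the smallest squares.

**Step 1: replacing $u$ by $\bar u$.** Fix $p\in\Omega$, and take $G$ from (13) with $s=s_0$. The disc may now meet the boundary. Near $p$, the function $u$ is continuous and $\nabla u\in L^4$, while $\nabla G\in L^{4/3}$. Away from $p$, the field $\nabla G$ is continuous. Mollifying $u$ therefore shows that
$$u(p)-\frac1{\pi s_0^2}\int_{D(p,s_0)}u=\int_\Omega\nabla G\cdot\nabla g+\int\nabla G\cdot d\nu .$$
Use $\min(G,m)$ as a test function in (1) and let $m\to\infty$. The first integral on the right equals $-\int_\Omega G\Delta g$, which is at most $Ks_0$ in absolute value.

By the Poincaré inequality, the disc average differs from $\bar u(p)$ by at most $K|Du|(D(p,2s_0))/s_0$. Consequently
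$$|u(p)-\bar u(p)|\le K\big\{s_0+\|\nabla u\|_{L^2(D(p,2s_0))}+W(p)\big\},\qquad W(p)=\int_{D(p,2s_0)}\frac{d\mu(x)}{|x-p|}.$$
Fubini's theorem gives $\mathbb EW(P)\le Ks_0$. The discs $D(P_i,2s_0)$ are disjoint except on an event of probability at most $Kn^{-2}$, on which we use $|u-\bar u|\le2$. When they are disjoint, the $n$ gradient terms sum to at most $\sqrt n\,\|\nabla u\|_2$. Thus
$$\mathbb E\sup|\mathbb G_n(u-\bar u)|\le K(n^{-3/2}+n^{-1/8})\to0 .$$

**Step 2: the Haar expansion.** We bound the Haar coefficients of $u$ by its local variation, as in Cohen, DeVore, Petrushev and Xu (1999). For a dyadic square $Q$ of side $s>s_0$, let $\psi_Q$ be the vector of its three orthonormal Haar functions. Put $c_Q=\int u\psi_Q$ and $\xi_Q=\mathbb G_n\psi_Q$. Then
$$\mathbb E|\xi_Q|^2\le K,\qquad\mathbb E|\xi_Q|\le K\min(1,s/r).$$
The quantity $\mathbb G_n\bar u$ equals $\sum_Qc_Q\cdot\xi_Q$ plus the contribution of the constant function, which is negligible by (15).

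We have $|c_Q|\le Ks^{-1}\min_x\int_Q|u-x|$. By the Poincaré inequality and Lemma 4(c), it follows that
$$|c_Q|\le Ks\|\nabla u\|_{L^2(Q)}+e_Q,\qquad0\le e_Q\le\min\big\{|c_Q|,\ K|\nu|(Q),\ K\mu(Q)^2/s\big\}.$$
There are $O(s^{-2})$ squares of side $s$. By the Cauchy–Schwarz inequality, the gradient terms contribute at most $Kn^{-1/8}$ at each of the $O(\log n)$ levels, so they are negligible.

**Step 3: the boundary terms.** It remains to bound $\mathbb E\sup\sum_Qe_Q|\xi_Q|$. Fix $A>2$ and divide the levels into three ranges.

*Small squares, $s<r/A$.* Since $e_Q\le K\mu(Q)$, each level contributes at most $Ks/r$. The total is at most $K/A$.

*Intermediate squares, $r/A\le s\le Ar$.* For any $t>0$ we have $|\xi_Q|\le t+|\xi_Q|^2/t$. Since $e_Q\le K|\nu|(Q)$ and $|\nu|\le4\mu$, each level contributes at most
$$Kt\sup|\nu|(\mathbb R^2)+K/t .$$
There are $O(\log A)$ such levels. Letting $n\to\infty$ and then $t\to\infty$, we see from (15) that their total tends to zero.

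*Large squares, $s>Ar$.* Call $Q$ heavy if $\mu(Q)>\sqrt{rs}$. This property does not depend on $g$. Each level has at most $K/\sqrt{rs}$ heavy squares, so there are at most $K/(r\sqrt A)$ in all. By $e_Q\le|c_Q|$, Bessel's inequality and (15), they contribute at most
$$K\sqrt r\ \mathbb E\Big(\sum_{Q\text{ heavy}}|\xi_Q|^2\Big)^{1/2}\le KA^{-1/4}.$$
The remaining squares have $e_Q\le K\mu(Q)\sqrt{r/s}$, and they contribute at most $KA^{-1/2}$ in total.

We conclude that $\limsup_n\mathbb E\sup|\mathbb G_nu|\le KA^{-1/4}$, with $K$ not depending on $A$. Letting $A\to\infty$ completes the proof. ∎
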